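\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\,{\rm d}}

\title{\LARGE\bf Two exponential clocks for a double-ended queue with
catastrophes and repairs, and for its jump-diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time simple random walk, or a Wiener process with drift, starts
from zero, is stopped by catastrophes at a constant rate, and restarts from
zero after each exponential repair. The transient laws of these two systems
were found by Di Crescenzo, Giorno, Krishna Kumar and Nobile. We give one short
proof of both. At a fixed time, each system is distributed as its
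catastrophe-free version read at a random time, built from two independent
exponential variables. One elementary integral then gives the law, with no
differential equation, renewal equation or Laplace transform. The steady-state
laws and the first-passage representations follow. Finally, under the
heavy-traffic scaling with mesh $\varepsilon$, the rescaled state probabilities
are shown to be within $O(\varepsilon)$ of the jump-diffusion density,
uniformly in the state and in times bounded away from zero.
\end{abstract}

\section{Introduction}

When Poisson catastrophes send a system to a fixed state, its present depends
only on what has happened since the last of them. This principle is familiar
for population and queueing models (see Economou and Fakinos 2003 and 2008, and
Stirzaker 2006 and 2007). In the physics of stochastic resetting it is called
the last renewal equation (see the review by Evans et al.\ 2020). A proof of
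the resulting formula for L\'evy processes is given in Budnik et al.\ (2026).

Repairs seem to complicate the picture, since the restarts no longer form a
Poisson process. Di Crescenzo, Giorno, Krishna Kumar and Nobile (2012),
hereafter DGKN, studied a double-ended queue with Poisson catastrophes and
exponential repairs, together with a jump-diffusion approximation, both started
from zero. Their main result is the transient law of these processes (DGKN,
Theorems 2.1 and 3.2). For the queue they solve a differential equation for the
failure probability $q(t)$, and insert the solution in a decomposition at the
last repair, which is justified informally. For the jump-diffusion process they
transform a Fokker--Planck equation, solve it, and invert the transform with
the help of an auxiliary Wiener process. Time-dependent rates were later
treated in Di Crescenzo et al.\ (2018).

The same mechanism has been studied as resetting with a refractory period.
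Evans and Majumdar (2019) solve a first-renewal equation by Laplace transforms.
Garc\'{\i}a-Valladares et al.\ (2023, Eq.\ (27)) reach the transient law for a
general underlying motion by summing over the number of restarts and inverting
a transform; they also give a derivation in the time domain when the two rates
are equal. Both methods apply to non-exponential repairs as well, which we do
not consider. A decomposition at the last reset and the subsequent refractory
period is used in the recent preprint arXiv:2612.48547.

Our proof counts {\em all} catastrophes, including those that strike during a
repair. Since repairs are exponential, the extra catastrophes change nothing,
like the fictitious jumps used in uniformization (Jensen 1953). Once they are
counted, the time $A$ since the last catastrophe and the length $R$ of the
ensuing repair are independent exponential variables. If a catastrophe has
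occurred, the system has been working for a time $A-R$, and a negative value
means that it is under repair.

The formulas obtained in this way are known, and so is the idea of looking back
to the last catastrophe. Our contribution is to apply that idea with the
failure state as the reset state, so that no equation is left to solve. By
contrast, a decomposition at the last repair, or at the last catastrophe that
struck a working system, needs the rate of such events, $\eta q(t)$ or
$\nu[1-q(t)]$ in the notation below, and this has to be found first. For the
queue, where the original argument is already brief, we remove that step and
prove the decomposition instead of assuming it. For the jump-diffusion process
the same few lines replace the whole analytic derivation.

The paper is organized as follows. Section 2 contains the basic lemma and its
consequences for the queue, and Section 3 applies the lemma to the
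jump-diffusion process. The proof of the main result consists of Lemma
\ref{lem} and the substitutions made in Theorems \ref{thm:N} and \ref{thm:X}.
The other four theorems of DGKN and their proposition are derived along the
way. In Section 4 we bound the error of the approximation.

\section{The queue with catastrophes and repairs}

Let $\lambda,\mu,\nu,\eta>0$. The queue $\{N(t);\;t\ge0\}$ is the Markov chain
on $\mathbb Z\cup\{F\}$ with $N(0)=0$ and transitions
\[
 n\to n+1,\qquad n\to n-1,\qquad n\to F,\qquad F\to0\qquad(n\in\mathbb Z),
\]
having rates $\lambda$, $\mu$, $\nu$ and $\eta$, respectively. The state $F$
means that a repair is in progress. We write $P_n(t)=P\{N(t)=n\}$.

It costs nothing to allow a general motion between the failures. Let
$\{Y(u);\;u\ge0\}$ be a real-valued process with right-continuous paths and
$Y(0)=0$, and adopt the convention
\[
 Y(u)=F\qquad\hbox{for }u<0.
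\]
Take the epochs $T_1<T_2<\cdots$ of a Poisson process of rate $\nu$ on
$(0,\infty)$, exponential variables $R_1,R_2,\ldots$ of rate $\eta$, and copies
$Y_0,Y_1,\ldots$ of $Y$, all independent. With $T_0=R_0=0$, put
\begin{equation}
 Z(t)=Y_k(t-T_k-R_k),\qquad T_k\le t<T_{k+1},\quad k=0,1,\ldots
 \label{eq:Z}
\end{equation}
In this construction a catastrophe that occurs during a repair restarts the
repair. This does not affect the law of the stay in $F$. Indeed, given the
Poisson epochs, a stay lasts more than $s$ with probability
$\prod_i e^{-\eta s_i}=e^{-\eta s}$, where the $s_i$ are the lengths of the
pieces into which the epochs cut the $s$ time units following the failure.
Hence $Z$ moves as $Y$, fails at rate $\nu$, is repaired at rate $\eta$, and
then begins again from $0$.

In particular, $Z$ is the queue $N$ when $Y$ is the random walk $\widetilde N$
given by the difference of two independent Poisson processes of rates $\lambda$
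and $\mu$. The law of this walk is the Skellam distribution (see Conolly 1971):
\begin{equation}
 \widetilde P_n(t):=P\{\widetilde N(t)=n\}
 =e^{-(\lambda+\mu)t}\beta^nI_n(\alpha t),
 \qquad \alpha=2\sqrt{\lambda\mu},\quad\beta=\sqrt{\lambda/\mu},
 \label{eq:skellam}
\end{equation}
where $I_n$ is the modified Bessel function of the first kind.

\subsection{Transient distribution via the process without catastrophes}

Let $A$ and $R$ be exponential variables of rates $\nu$ and $\eta$, with $A$,
$R$ and $Y$ independent. For $t\ge0$ define
\begin{equation}
 S_t=\begin{cases}t&\hbox{if }A>t,\\ A-R&\hbox{if }A\le t,\end{cases}
 \qquad
 q(t)=\int_0^t\nu e^{-(\eta+\nu)r}\dd r
 =\frac{\nu}{\eta+\nu}\Big[1-e^{-(\eta+\nu)t}\Big].
 \label{eq:Sq}
\end{equation}

\begin{lemma}\label{lem}
For each $t\ge0$, $Z(t)$ has the same law as $Y(S_t)$. Consequently
$P\{Z(t)=F\}=q(t)$ and, for every Borel set $B\subset\mathbb R$,
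\begin{equation}
 P\{Z(t)\in B\}=e^{-\nu t}P\{Y(t)\in B\}
 +\eta\int_0^tq(t-u)\,e^{-\nu u}\,P\{Y(u)\in B\}\dd u.
 \label{eq:main}
\end{equation}
\end{lemma}

\begin{proof}
Extend the Poisson process to negative times, and take for $A$ the distance
from $t$ back to the preceding epoch, which is exponential of rate $\nu$.
Conditioning on the Poisson process fixes $A$ and the index $k$ in
(\ref{eq:Z}), and leaves the laws of the $R_j$ and $Y_j$ unchanged. If $A>t$
then $Z(t)=Y_0(t)$. Otherwise, almost surely, $k\ge1$ and $Z(t)=Y_k(A-R_k)$.
This proves the first assertion.

Now $S_t$ is negative with probability
\[
 P\{A\le t,\;R>A\}=\int_0^t\nu e^{-\nu r}\,e^{-\eta r}\dd r=q(t),
\]
it equals $t$ with probability $e^{-\nu t}$, and at $u\in(0,t)$ it has density
\[
 \int_0^{t-u}\nu e^{-\nu(u+r)}\,\eta e^{-\eta r}\dd r=\eta\,e^{-\nu u}q(t-u).
\]
Since $S_t$ is independent of $Y$, the remaining assertions follow.
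\end{proof}

\begin{theorem}[DGKN, Theorem 2.1]\label{thm:N}
For $t\ge0$ and $n\in\mathbb Z$ we have $P\{N(t)=F\}=q(t)$, with $q(t)$ as in
(\ref{eq:Sq}), and
\begin{align*}
 P_n(t)=\beta^n\bigg\{e^{-(\lambda+\mu+\nu)t}I_n(\alpha t)
 +\frac{\eta\nu}{\eta+\nu}\bigg[&\int_0^te^{-(\lambda+\mu+\nu)u}I_n(\alpha u)\dd u\\
 &-e^{-\nu t}\int_0^te^{-\eta\tau-(\lambda+\mu)(t-\tau)}I_n(\alpha(t-\tau))\dd\tau
 \bigg]\bigg\}.
\end{align*}
\end{theorem}

\begin{proof}
Lemma \ref{lem}, with $Y=\widetilde N$ and $B=\{n\}$, gives the failure
probability and
\begin{equation}
 P_n(t)=e^{-\nu t}\widetilde P_n(t)
 +\eta\int_0^tq(t-u)\,e^{-\nu u}\widetilde P_n(u)\dd u.
 \label{eq:Pn}
\end{equation}
Insert (\ref{eq:skellam}) and (\ref{eq:Sq}), and set $\tau=t-u$ in the second
of the two resulting integrals.
\end{proof}

The argument also covers the cases in which one of $\nu$ and $\eta$ vanishes,
if an exponential variable of rate zero is taken to be infinite.

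We turn to first passages. For $n\ne0$, the time at which $\widetilde N$ first
reaches $n$ has the possibly defective density
$\widetilde g_n(t)=|n|\,\widetilde P_n(t)/t$, $t>0$ (see Abate et al.\ 1991).

\begin{proposition}[DGKN, Proposition 2.1]\label{prop}
For $t\ge0$ and $n\ne0$,
\[
 P_n(t)=|n|\,\beta^n\int_0^tP_0(u)\,e^{-(\lambda+\mu+\nu)(t-u)}\,
 \frac{I_n(\alpha(t-u))}{t-u}\dd u.
\]
\end{proposition}

\begin{proof}
Let $\star$ denote convolution on $[0,\infty)$, and put
$h_n(t)=e^{-\nu t}\widetilde P_n(t)$ and
$\gamma_n(t)=e^{-\nu t}\widetilde g_n(t)$. The strong Markov property and the
translation invariance of $\widetilde N$ give
$\widetilde P_n=\widetilde P_0\star\widetilde g_n$, so that
$h_n=h_0\star\gamma_n$. By (\ref{eq:Pn}),
\[
 P_n=h_n+\eta\,q\star h_n=(h_0+\eta\,q\star h_0)\star\gamma_n=P_0\star\gamma_n.
 \qedhere
\]
\end{proof}

\subsection{Steady-state distribution}

We write $h^*(s)=\int_0^\infty e^{-su}h(u)\dd u$, $s>0$, for the Laplace
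transform of $h$.

\begin{theorem}[DGKN, Theorem 2.2]\label{thm:pi}
Put $c=\lambda+\mu+\nu$ and
\[
 D=\sqrt{c^2-4\lambda\mu},\qquad a=\frac{c-D}{2\mu},\qquad b=\frac{c-D}{2\lambda}.
\]
As $t\to\infty$, we have $q(t)\to q_\infty=\nu/(\eta+\nu)$ and
$P_n(t)\to\pi_n$, where
\[
 \pi_0=(1-q_\infty)\,\frac{\nu}{D},\qquad
 \pi_n=a^n\pi_0,\qquad\pi_{-n}=b^n\pi_0\qquad(n=1,2,\ldots).
\]
\end{theorem}

\begin{proof}
Since $q(t)$ increases to $q_\infty$, monotone convergence in (\ref{eq:Pn})
gives $\pi_n=\eta q_\infty\widetilde P_n^*(\nu)$, and
$\eta q_\infty=(1-q_\infty)\nu$. It remains to recall the computation of
$\widetilde P_n^*(\nu)$. The number $a$ is the smaller zero of
$\mu x^2-cx+\lambda$, which is positive at $0$ and negative at $1$. Thus
$0<a<1$, and likewise $0<b<1$. With $\kappa=(c+D)/2$ we have
$\kappa a=\lambda$, $\kappa b=\mu$, $\kappa(1+ab)=c$ and $\kappa(1-ab)=D$.
For $|w|=1$, the identity
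$E\,w^{\widetilde N(u)}=e^{u(\lambda w+\mu/w-\lambda-\mu)}$ therefore yields
\[
 \sum_{n\in\mathbb Z}\widetilde P_n^*(\nu)\,w^n=\frac1{c-\lambda w-\mu/w}
 =\frac{1-ab}{D(1-aw)(1-b/w)}
 =\frac1D\bigg(\sum_{n\ge0}a^nw^n+\sum_{n\ge1}b^nw^{-n}\bigg).
\]
Comparing coefficients completes the proof.
\end{proof}

\subsection{Moments}

Assign the value $0$ to the state $F$, and let $S_t^+=\max(S_t,0)$. By Lemma
\ref{lem}, $N(t)$ is then distributed as $\widetilde N(S_t^+)$. Conditioning on
$S_t$ shows that its mean and variance are
\begin{equation}
 (\lambda-\mu)\,E[S_t^+]\qquad\hbox{and}\qquad
 (\lambda+\mu)\,E[S_t^+]+(\lambda-\mu)^2\,{\rm Var}[S_t^+].
 \label{eq:mom}
\end{equation}

\section{The approximating jump-diffusion process}

Let $\widehat\lambda,\widehat\mu,\sigma>0$ and $m=\widehat\lambda-\widehat\mu$.
Denote by $\widetilde X$ the Wiener process started from $0$ with drift $m$ and
infinitesimal variance $\sigma^2$. Its density at time $u>0$ satisfies
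\begin{equation}
 \widetilde f(x,u)=\frac1{\sqrt{2\pi\sigma^2u}}
 \exp\Big\{-\frac{(x-mu)^2}{2\sigma^2u}\Big\}\le\frac1{\sqrt{2\pi\sigma^2u}}.
 \label{eq:gauss}
\end{equation}
The jump-diffusion process $\{X(t);\;t\ge0\}$ of DGKN moves as $\widetilde X$,
jumps to $F$ at rate $\nu$, and jumps from $F$ to $0$ at rate $\eta$. It is
thus the process (\ref{eq:Z}) with $Y=\widetilde X$. Its density is defined by
\[
 f(x,t)=\lim_{h\downarrow0}\frac1h\,P\{x\le X(t)<x+h\}.
\]

\subsection{Transient distribution}

\begin{theorem}[DGKN, Theorem 3.2]\label{thm:X}
For $t>0$ and every $x\in\mathbb R$ we have $P\{X(t)=F\}=q(t)$ and
\begin{equation}
 f(x,t)=e^{-\nu t}\widetilde f(x,t)
 +\eta\int_0^tq(t-u)\,e^{-\nu u}\widetilde f(x,u)\dd u.
 \label{eq:f}
\end{equation}
At $t=0$ both sides are to be read as the unit mass at the origin.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem} with $Y=\widetilde X$. By Tonelli's theorem, the
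right-hand side of (\ref{eq:f}) is a density of $X(t)$ on $\mathbb R$. It is
continuous in $x$, by (\ref{eq:gauss}) and dominated convergence, so it equals
$f(x,t)$ everywhere.
\end{proof}

The lemma also shows that the mean and variance of $X(t)$ are given by
(\ref{eq:mom}), with $m$ in place of $\lambda-\mu$ and $\sigma^2$ in place of
$\lambda+\mu$.

\subsection{Laplace transform, first passage and steady state}

For $s>0$ put $\Delta_s=\sqrt{m^2+2\sigma^2s}$. We recall that the
first-passage time of $\widetilde X$ to $x\ne0$ has the possibly defective
density $\widetilde g(x,t)=|x|\,\widetilde f(x,t)/t$ (see Karatzas and Shreve
1991, Section 3.5.C).

\begin{theorem}[DGKN, Theorems 3.1, 3.3 and 3.4]\label{thm:rest}
For $z>0$, $t>0$ and $x\in\mathbb R$,
\begin{align}
 f^*(x,z)&=\frac{(z+\nu)(z+\eta)}{z\,(z+\eta+\nu)}\,\frac1{\Delta_{z+\nu}}
 \exp\Big\{\frac{mx-\Delta_{z+\nu}|x|}{\sigma^2}\Big\},
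 \label{eq:fstar}\\
 f(x,t)&=\int_0^tf(0,\tau)\,e^{-\nu(t-\tau)}\,\widetilde g(x,t-\tau)\dd\tau
 \qquad(x\ne0),
 \label{eq:fpt}\\
 W(x):=\lim_{t\to\infty}f(x,t)&=\frac{\eta\nu}{\eta+\nu}\,\frac1{\Delta_\nu}
 \exp\Big\{\frac{mx-\Delta_\nu|x|}{\sigma^2}\Big\}.
 \label{eq:W}
\end{align}
\end{theorem}

\begin{proof}
We use the classical formula
\begin{equation}
 \widetilde f^*(x,s)=\frac1{\Delta_s}\exp\Big\{\frac{mx-\Delta_s|x|}{\sigma^2}\Big\}.
 \label{eq:res}
\end{equation}
To check it, note that both sides are continuous and integrable in $x$. With
$w_\pm=(m\pm\Delta_s)/\sigma^2$, their Fourier transforms are the two sides of
the identity
\[
 \frac1{s-im\theta+\sigma^2\theta^2/2}
 =\frac1{\Delta_s}\Big(\frac1{w_++i\theta}-\frac1{w_-+i\theta}\Big).
\]

By (\ref{eq:f}) we have $f^*(x,z)=[1+\eta q^*(z)]\,\widetilde f^*(x,z+\nu)$,
where $q^*(z)=\nu/[z(z+\eta+\nu)]$. Together with (\ref{eq:res}), this gives
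(\ref{eq:fstar}). Monotone convergence in (\ref{eq:f}) gives
$W(x)=\eta q_\infty\widetilde f^*(x,\nu)$, which is (\ref{eq:W}). Finally, the
proof of Proposition \ref{prop} applies with $\widetilde f(x,\cdot)$,
$\widetilde g(x,\cdot)$ and (\ref{eq:f}) in place of $\widetilde P_n$,
$\widetilde g_n$ and (\ref{eq:Pn}), and gives (\ref{eq:fpt}).
\end{proof}

\section{Remarks on the accuracy of the approximation}

The heavy-traffic scaling of DGKN keeps $\nu$ and $\eta$ fixed and takes
\begin{equation}
 \lambda=\frac{\widehat\lambda}\varepsilon+\frac{\sigma^2}{2\varepsilon^2},
 \qquad
 \mu=\frac{\widehat\mu}\varepsilon+\frac{\sigma^2}{2\varepsilon^2},
 \qquad\varepsilon>0.
 \label{eq:scale}
\end{equation}
They infer that $P_n(t)/\varepsilon\to f(x,t)$, for $n=x/\varepsilon$ and
$\varepsilon\downarrow0$, from the convergence of the Laplace transforms in
$t$. By itself, that convergence controls only integrals over time. However,
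the law of $S_t$ is the same for both processes and does not involve
$\varepsilon$. The standard Fourier proof of the local limit theorem (see
Feller 1971, Section XV.5) therefore gives the pointwise statement, with a
rate.

\begin{theorem}\label{thm:rate}
There is a constant $C$, depending only on $\widehat\lambda$, $\widehat\mu$,
$\sigma$ and $\nu>0$, such that under (\ref{eq:scale}), for all
$\varepsilon>0$, $t>0$ and $n\in\mathbb Z$,
\[
 \Big|\frac{P_n(t)}\varepsilon-f(n\varepsilon,t)\Big|
 \le C\Big(\eta+\frac1t\Big)\varepsilon,
 \qquad
 \Big|\frac{\pi_n}\varepsilon-W(n\varepsilon)\Big|\le C\eta\,\varepsilon.
\]
\end{theorem}

\begin{proof}
The characteristic functions of $\varepsilon\widetilde N(u)$ and
$\widetilde X(u)$ are $e^{u\varphi_\varepsilon}$ and $e^{u\varphi}$, where
\[
 \varphi_\varepsilon(\theta)
 =-\Big(\frac{\sigma^2}{\varepsilon^2}
 +\frac{\widehat\lambda+\widehat\mu}\varepsilon\Big)(1-\cos\varepsilon\theta)
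 +im\,\frac{\sin\varepsilon\theta}\varepsilon,
 \qquad
 \varphi(\theta)=-\frac{\sigma^2\theta^2}2+im\theta.
\]
Taylor's formula and the inequality $|m|\le\widehat\lambda+\widehat\mu$ give
\[
 |\varphi_\varepsilon(\theta)-\varphi(\theta)|\le\delta(\theta)
 :=(\widehat\lambda+\widehat\mu)\,\varepsilon\theta^2
 +\frac{\sigma^2\varepsilon^2\theta^4}{24}.
\]
Put $\rho=2\sigma^2/\pi^2$. Then ${\rm Re}\,\varphi(\theta)\le-\rho\theta^2$
for all $\theta$. The same bound holds for $\varphi_\varepsilon$ when
$|\theta|\le\pi/\varepsilon$, because $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$.
For $u>0$ we subtract the inversion formulas
\[
 \frac{\widetilde P_n(u)}\varepsilon
 =\frac1{2\pi}\int_{|\theta|\le\pi/\varepsilon}
 e^{-in\varepsilon\theta+u\varphi_\varepsilon(\theta)}\dd\theta,
 \qquad
 \widetilde f(n\varepsilon,u)
 =\frac1{2\pi}\int_{\mathbb R}e^{-in\varepsilon\theta+u\varphi(\theta)}\dd\theta,
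\]
and use $|e^v-e^w|\le|v-w|\,e^{\max({\rm Re}\,v,\,{\rm Re}\,w)}$, to obtain
\begin{equation}
 2\pi\Big|\frac{\widetilde P_n(u)}\varepsilon-\widetilde f(n\varepsilon,u)\Big|
 \le\int_{|\theta|\le\pi/\varepsilon}\delta(\theta)\,u\,e^{-\rho\theta^2u}\dd\theta
 +\int_{|\theta|>\pi/\varepsilon}e^{-\rho\theta^2u}\dd\theta.
 \label{eq:free}
\end{equation}

By (\ref{eq:Pn}) and (\ref{eq:f}), it remains to integrate (\ref{eq:free})
against the law of $S_t$ on $(0,t]$. For $y\ge0$ and $j=0,1$,
\[
 E\big[S_t^{\,j}e^{-yS_t};\,S_t>0\big]
 \le t^je^{-(\nu+y)t}+\frac\eta{(\nu+y)^{j+1}}
 \le\frac{\eta+1/t}{(\nu+y)^{j+1}},
\]
since $q\le1$ and $s^{j+1}e^{-s}\le1$ for $s\ge0$. Taking $y=\rho\theta^2$, we
find
\begin{align*}
 \frac{2\pi}{\eta+1/t}\,\Big|\frac{P_n(t)}\varepsilon-f(n\varepsilon,t)\Big|
 &\le\int_{|\theta|\le\pi/\varepsilon}
 \frac{\delta(\theta)\dd\theta}{(\nu+\rho\theta^2)^2}
 +\int_{|\theta|>\pi/\varepsilon}\frac{{\rm d}\theta}{\rho\theta^2}\\
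 &\le\varepsilon\bigg[(\widehat\lambda+\widehat\mu)
 \int_{\mathbb R}\frac{\theta^2\dd\theta}{(\nu+\rho\theta^2)^2}
 +\frac{\pi\sigma^2}{12\rho^2}+\frac2{\pi\rho}\bigg].
\end{align*}
This is the first bound, and the second follows by letting $t\to\infty$.
\end{proof}

The order $\varepsilon$ in these bounds cannot be improved. Indeed, Theorem
\ref{thm:pi} and Eq.\ (\ref{eq:W}) give
\[
 \frac{\varepsilon\,W(0)}{\pi_0}=\frac{\varepsilon D}{\Delta_\nu}
 =\bigg(1+\frac{2\nu(\widehat\lambda+\widehat\mu)\varepsilon+\nu^2\varepsilon^2}
 {m^2+2\sigma^2\nu}\bigg)^{1/2}
 =1+\frac{\nu(\widehat\lambda+\widehat\mu)}{m^2+2\sigma^2\nu}\,\varepsilon
 +O(\varepsilon^2).
\]
For $\nu=1$, $\widehat\lambda=1$, $\widehat\mu=2$ and $\sigma=3$, the
coefficient of $\varepsilon$ is $3/19\simeq0.158$. This accounts for the
relative difference $0.00158$ reported in Table 1 of DGKN for $n=0$ and
$\varepsilon=0.01$.

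\begin{thebibliography}{99}

\bibitem{AKW} Abate J, Kijima M, Whitt W (1991)
Decompositions of the $M/M/1$ transition function.
Queueing Systems 9:323--336

\bibitem{BGS} Budnik K, Grzywny T, Sztonyk P (2026)
Asymptotics of transition densities for L\'evy processes with stochastic
resetting. arXiv:2607.13273

\bibitem{Co} Conolly BW (1971)
On randomized random walks. SIAM Review 13:81--99

\bibitem{DGKN} Di Crescenzo A, Giorno V, Krishna Kumar B, Nobile AG (2012)
A double-ended queue with catastrophes and repairs, and a jump-diffusion
approximation. Methodol Comput Appl Probab 14:937--954. arXiv:1101.5073

\bibitem{DGKN18} Di Crescenzo A, Giorno V, Krishna Kumar B, Nobile AG (2018)
A time-non-homogeneous double-ended queue with failures and repairs and its
continuous approximation. Mathematics 6:81

\bibitem{EF03} Economou A, Fakinos D (2003)
A continuous-time Markov chain under the influence of a regulating point
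process and applications in stochastic models with catastrophes.
Europ J Operat Res 149:625--640

\bibitem{EF08} Economou A, Fakinos D (2008)
Alternative approaches for the transient analysis of Markov chains with
catastrophes. J Statist Theory Pract 2:183--197

\bibitem{EM} Evans MR, Majumdar SN (2019)
Effects of refractory period on stochastic resetting.
J Phys A 52:01LT01. arXiv:1809.01551

\bibitem{EMS} Evans MR, Majumdar SN, Schehr G (2020)
Stochastic resetting and applications.
J Phys A 53:193001. arXiv:1910.07993

\bibitem{Fe} Feller W (1971)
An Introduction to Probability Theory and Its Applications, Vol II, 2nd edn.
Wiley, New York

\bibitem{GV} Garc\'{\i}a-Valladares G, Gupta D, Prados A, Plata CA (2023)
Stochastic resetting with refractory periods: pathway formulation and exact
results. arXiv:2310.19913

\bibitem{rain} Intermittency in rainfall: insights from stochastic resetting.
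Preprint, arXiv:2612.48547

\bibitem{Je} Jensen A (1953)
Markoff chains as an aid in the study of Markoff processes.
Skand Aktuarietidskr 36:87--91

\bibitem{KS} Karatzas I, Shreve SE (1991)
Brownian Motion and Stochastic Calculus, 2nd edn. Springer, New York

\bibitem{St06} Stirzaker D (2006)
Processes with catastrophes. Math Scientist 31:107--118

\bibitem{St07} Stirzaker D (2007)
Processes with random regulation. Prob Eng Inform Sci 21:1--17

\end{thebibliography}
\end{document}
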